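# A Logarithmic Dimension Limit for the Factorized Information Criterion of Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the factorized information criterion (FIC) of latent feature models (LFMs) fails once the dimension $D$ exceeds a small multiple of $\log N$, where $N$ is the sample size. On every fully observed data matrix, one more feature raises FIC by at least $(D-\log N-2)/2$. If $D/\log N\to c>c_*=0.3040\ldots$, FIC overfits under every LFM with a fixed number of features. For Gaussian noise and a fixed number of fitted features, we compute FIC up to $o_p(\log N)$ and find that $c_*$ cannot be lowered. The formula also settles two repairs in that setting. Requiring each feature to cover $N^\beta$ rows makes FIC reject spurious features for every $c$ if $\beta>1/9$, but not if $\beta<1/9$. Multiplying the feature sizes in the penalty by $a$ does so if $a>3\sqrt3$, but not if $a<3\sqrt3$.

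## 1 Introduction

FIC is a prior-free approximation of the marginal log-likelihood, introduced for mixture models in [6] and carried over to LFMs by Hayashi and Fujimaki [7]. A feature that is active in $n_k$ rows pays $\frac D2\log n_k$ for its $D$ weights, whereas the Bayesian information criterion (BIC) charges $\frac D2\log N$. This penalty drives the automatic shrinkage of factorized asymptotic Bayesian (FAB) inference, which maximizes a lower bound of FIC. Corollary 3 of [7] states that FIC is within $O_p(1)$ of the marginal log-likelihood as $N\to\infty$.

That analysis keeps $D$ fixed, although every real data set in [7] has $D>2\log N$. One would therefore like to extend it to slowly growing $D$.

We show that such an extension is impossible beyond $D\approx0.304\log N$. A feature that covers a single row fits $D$ numbers exactly and pays nothing for its weights. As a result, FIC is increasing in the number of features on every data matrix with $D>\log N+2$ (Theorem 2). If $D/\log N\to c>c_*$, it overfits under every LFM with a fixed number of features, however strong those features are (Theorem 3). In that regime no choice of proper priors makes FIC accurate to $o_p(\log N)$ (Corollary 4).

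To show that $c_*$ is optimal, we must control features of all sizes. Theorem 5 does so for Gaussian noise with unknown mean and variances and a fixed number of fitted features. It shows that FIC measures the volume of the set of weights that the data cannot rule out. Section 3 derives the constants $1/9$ and $3\sqrt3$ from this formula, and shows that on noise the FAB updates can keep single-row features forever. All proofs are in the supplementary material below.

**Notation** We write $L=\log N$. The $i$-th row and $d$-th column of $\mathbf X$ are $\mathbf x_i$ and $\mathbf x_{\cdot d}$, the mean row is $\bar{\mathbf x}$, and $\mathbf e_i$ is a standard basis vector. Norms are Euclidean or Frobenius. "W.h.p." means with probability tending to one as $N\to\infty$.

### 1.1 Related Work

**FIC and FAB** Hayashi, Maeda and Fujimaki [8] generalized FIC and revisited its accuracy, again for fixed $D$. Later FAB algorithms discard features whose frequency falls below a threshold [10], which motivates the size restriction studied here. We know of no earlier analysis of FIC with growing $D$.

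**Overfitting and growing dimension** It is classical that BIC can misrepresent Bayes factors when the number of parameters grows [1]. Proving inconsistency by adding a singleton is an idea of Miller and Harrison [11], adapted to binary feature matrices in [5]. Those results concern nonparametric priors. Closest to ours is the work of Chandra, Canale and Dunson [3], who show that Bayesian clustering can degenerate to one cluster or to $N$ singletons when $D\to\infty$ with $N$ fixed. Here both quantities grow, and we locate the transition together with its constant.

**Sparse detection** The function $\rho(\gamma)$ below is, for $\gamma>0$, twice the detection boundary of Ingster [9] and Donoho and Jin [4]. Our half-space tests use the thresholds identified in [4]. We discard poorly fitting parameters by a standard Hellinger covering argument, as in [12].

## 2 FIC for LFMs in Growing Dimension

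An LFM generates independent rows
$$\mathbf x_i=\mathbf b+\sum_{k=1}^Kz_{ik}\mathbf w_k+\boldsymbol\varepsilon_i\in\mathbb R^D,\qquad z_{ik}\sim\mathrm{Bern}(\pi_k),\quad\boldsymbol\varepsilon_i\sim N(\mathbf 0,\boldsymbol\Lambda^{-1}),$$
where $\boldsymbol\Lambda$ is diagonal and $\mathbf W=(\mathbf w_1,\ldots,\mathbf w_K)$. We call the case $K=0$ *pure noise*.

For $\mathbf Z\in\{0,1\}^{N\times K}$, let $n_k=\sum_iz_{ik}$. Let $R_d(\mathbf Z)$ be the residual sum of squares of $\mathbf x_{\cdot d}$ regressed on $(\mathbf 1,\mathbf Z)$. For a binary column $\mathbf z$ with $n$ ones, put
$$\hat p(\mathbf z)=(n/N)^n(1-n/N)^{N-n},\qquad\omega(\mathbf z)=\hat p(\mathbf z)N^{-1/2}n^{-D/2}.$$
Evaluated at the maximizer $\hat{\mathcal P}(\mathbf Z)$ of the complete likelihood, Eq. (8) of [7] is
$$J(\mathbf Z)=-\frac N2\sum_d\log\frac{2\pi eR_d(\mathbf Z)}N-DL+\sum_k\log\omega(\mathbf z_{\cdot k}).$$
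Its Eq. (9) defines
$$\mathrm{FIC}_K=\max_q\{\mathbb E_qJ(\mathbf Z)+H(q)\}=\log\sum_{\mathbf Z}e^{J(\mathbf Z)}.\tag{1}$$
The sum runs over matrices with no constant column. An empty column would make $J$ infinite, and [7] removes constant features of both kinds.

### 2.1 Lower Bounds on Overfitting

Both lower bounds come from appending a singleton column.

**Lemma 1.** *Suppose that every $R_d(\mathbf Z)$ is positive. Let $r_{id}$ be the regression residuals, and put $M_i(\mathbf Z)=N\sum_dr_{id}^2/R_d(\mathbf Z)$. Then*
$$J(\mathbf Z,\mathbf e_i)\ge J(\mathbf Z)+\tfrac12\big(M_i(\mathbf Z)-3L-2\big).$$

The $M_i$ average exactly $D$, so the next result needs no distributional assumption.

**Theorem 2.** *For every $\mathbf X\in\mathbb R^{N\times D}$ with $N\ge2$, and every $K\ge0$ with $\mathrm{FIC}_K<\infty$,*
$$\mathrm{FIC}_{K+1}\ge\mathrm{FIC}_K+\tfrac12(D-\log N-2).$$

Under Gaussian noise the largest $M_i$ is well above the average. From now on, assume
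$$D/L\to c\in(0,\infty).\tag{2}$$
Let $I(\tau)=\frac12\big(\tau-c-c\log(\tau/c)\big)$, and let $t=t(c)$ be the unique solution of $I(t)=1$ with $t>c$. Then $t>2+c$. The sign of $t-3$ is that of $c-c_*$, where $c_*=0.3040\ldots$ is the unique root in $(0,3)$ of
$$c\,\big(1+\log(3/c)\big)=1.$$

**Theorem 3.** *Assume (2). Let $\mathbf X$ follow an LFM with a fixed number $K_0$ of features, whose parameters may depend arbitrarily on $N$. For every fixed $K\ge K_0$,*
$$\mathrm{FIC}_{K+1}-\mathrm{FIC}_K\ge\Big(\frac{t-3}2-o_p(1)\Big)L.$$
*In particular, if $c>c_*$, then w.h.p. FIC prefers $K_0+1$ features to $K_0$.*

A Laplace approximation drops prior terms that can be of order $D$. One might hope that suitable priors would absorb the discrepancy, but none do.

**Corollary 4.** *Assume (2) with $c>c_*$. Give the models $K=0$ and $K=1$ any proper priors, which may depend on $N$, and draw $\mathbf X$ from the marginal distribution $p(\mathbf X|K=0)$. The errors $\Delta_K=\mathrm{FIC}_K-\log p(\mathbf X|K)$ satisfy $\Delta_1-\Delta_0\ge\big(\frac{t-3}2-o_p(1)\big)L$.*

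### 2.2 The Exact Exponent on Pure Noise

Let $\mathrm{FIC}_K^\beta$ be (1) with the sum restricted to $n_k\ge N^\beta$ for all $k$, so that $\mathrm{FIC}^0_K=\mathrm{FIC}_K$. Define
$$\rho(\gamma)=\begin{cases}t&\gamma=0,\\2(1-\sqrt\gamma)^2&0<\gamma\le\frac14,\\1-2\gamma&\frac14<\gamma<\frac12,\end{cases}\qquad f(\gamma)=\frac{\gamma-1}2+\frac c2\log\frac{e\rho(\gamma)}c.$$

**Theorem 5.** *Assume (2) and let $\mathbf X$ be pure noise. For fixed $K\ge1$ and $\beta\in[0,\frac12)$,*
$$\frac{\mathrm{FIC}^\beta_K-\mathrm{FIC}_0}{\log N}\xrightarrow{\ p\ }K\,\Phi(c,\beta),\qquad\Phi(c,\beta)=\sup_{\beta\le\gamma<1/2}f(\gamma).$$

Each term of $f$ has a meaning. FIC gives features of size about $N^\gamma$ a total weight of $N^{(\gamma-1)/2}$. The data cannot rule out such a feature when $\|\mathbf w\|^2<\rho(\gamma)L$, and the second term is the exponent of the measure of that ball under $(2\pi)^{-D/2}d\mathbf w$. The jump of $\rho$ at zero reflects the ability of a singleton to sit on the most extreme row. The definition of $t$ gives $f(0)=(t-3)/2$.

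## 3 Analysis and Repairs

**Sharp thresholds** Say that a criterion *rejects noise at $c$* if, under (2) and pure noise, it w.h.p. prefers $K=0$ to each fixed $K\ge1$.

**Corollary 6.**

1. *FIC rejects noise at every $c<c_*$ and at no $c>c_*$.*
2. *If $\frac19<\beta<\frac12$, then $\mathrm{FIC}^\beta$ rejects noise at every $c$. If $0<\beta<\frac19$, it fails to do so at $c=2(1-\sqrt\beta)^2$.*
3. *Replace the penalty $\frac D2\log n_k$ in FIC by $\frac D2\log(an_k)$. If $a>3\sqrt3$, the resulting criterion rejects noise at every $c$. If $0<a<3\sqrt3$, it fails to do so at $c=2/(2-\log3)$.*

Part 2 shows that singletons are not the only obstruction. Forbidding them, or even all features with fewer than $N^{1/10}$ rows, does not repair the criterion.

**FAB shrinkage** FAB maximizes a mean-field lower bound $\mathcal L$ with variational means $\mu_{ik}$ [7, Eq. (10)]. At a binary $\boldsymbol\mu=\mathbf Z$, the M-step gives $\mathcal L=J(\mathbf Z)$. With $g$ the sigmoid and $\pi_k=\sum_i\mu_{ik}/N$, the E-step is
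$$\mu_{ik}\leftarrow g\Big(\mathbf w_k^\top\boldsymbol\Lambda\big(\mathbf x_i-\mathbf b-\sum_{l\ne k}\mu_{il}\mathbf w_l-\tfrac12\mathbf w_k\big)+\log\frac{\pi_k}{1-\pi_k}-\frac D{2N\pi_k}\Big).\tag{3}$$
The last term is meant to drive irrelevant features to size zero. A merge replaces features $k$ and $l$ by one feature with weight $2\mathbf w_k$ and means $(\boldsymbol\mu_{\cdot k}+\boldsymbol\mu_{\cdot l})/2$.

**Proposition 7.** *Assume (2) and pure noise, and fix $K\ge1$ and $\tau\in(2+c,t)$. There is $\kappa>0$ such that, w.h.p., some $\mathbf Z$ with $K$ singleton columns has the following property. Start at $\boldsymbol\mu=\mathbf Z$ with an exact M-step. Along every sequence of exact M-steps, updates of $\boldsymbol\pi$ and updates (3),*
$$\sum_{i,k}|\mu_{ik}-z_{ik}|\le N^{-\kappa},\qquad\mathcal L\ge\mathrm{FIC}_0+\tfrac K2(\tau-3-o(1))L,$$
*and no merge increases $\mathcal L$.*

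These sequences include the accelerated shrinkage of [7]. For $c>c_*$ we may take $\tau>3$, so the spurious state also has a larger bound than the true model. We do not claim that FAB reaches this state from a random start.

## 4 Benchmark Sizes

Table 1 evaluates Theorem 2 at the sizes of the real data sets in [7]. It refers to the complete matrices, whereas the experiments in [7] mask 30% of the entries.

Table 1: Guaranteed increase of FIC per added feature, rounded down.

| Data | $N\times D$ | $D/\log N$ | Increase |
|---|---|---|---|
| Sonar | $208\times49$ | 9.2 | 20.8 |
| Libras | $360\times90$ | 15.3 | 41.0 |
| Auslan | $16180\times22$ | 2.3 | 5.1 |
| EEG | $120576\times32$ | 2.7 | 9.1 |
| Piano | $57931\times161$ | 14.7 | 74.0 |
| yaleB | $2414\times1024$ | 131.5 | 507.1 |
| USPS | $110000\times256$ | 22.1 | 121.1 |

On each of these matrices, FIC increases strictly with $K$ until it becomes infinite. A small $K$ returned by FAB on such a matrix therefore comes from its further approximations or its local search, and does not maximize FIC.

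## 5 Summary

FIC overfits every LFM with a fixed number of features when $D/\log N\to c>c_*$, and pure noise shows that this constant is optimal. The exact exponent on noise also gives the critical feature size $N^{1/9}$ and the critical penalty factor $3\sqrt3$. Our upper bounds cover only pure noise and fixed $K$. Consistency below $c_*$ in the presence of true features remains open.

---

# Supplementary Material

Shifting or rescaling a column of $\mathbf X$ changes neither differences of $J$ nor the FAB iterates $\boldsymbol\mu$. We therefore take the true parameters to satisfy $\mathbf b=\mathbf 0$ and $\boldsymbol\Lambda=\mathbf I$. Constants $C$ depend only on $K$ and $c$. In asymptotic arguments, $N$ is large in terms of all fixed quantities.

For fixed $\tau>c$, Cramér's theorem and Chernoff's bound give
$$\Pr\{\chi^2_D>(\tau+o(1))L\}=N^{-I(\tau)+o(1)},\qquad\Pr\{\chi^2_{mD}>m\tau L\}\le N^{-m(I(\tau)-o(1))},\tag{4}$$
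the latter uniformly in $m\ge1$.

## A Proofs for Section 2.1

*Proof of Lemma 1.* The new column can absorb the residual of row $i$, so $R_d(\mathbf Z,\mathbf e_i)\le R_d(\mathbf Z)-r_{id}^2$. Since $-\log(1-x)\ge x$, the first term of $J$ increases by at least $M_i/2$. Also $\omega(\mathbf e_i)=N^{-3/2}(1-1/N)^{N-1}\ge e^{-1}N^{-3/2}$. $\square$

*Proof of Theorem 2.* We have $\sum_iM_i=ND$. Lemma 1 and Jensen's inequality give
$$\sum_ie^{J(\mathbf Z,\mathbf e_i)}\ge e^{J(\mathbf Z)}\,e^{-1}N^{-3/2}\cdot Ne^{D/2}.$$
Sum this over $\mathbf Z$. $\square$

*Proof of Theorem 3.* Let $\hat\sigma_d^2=R_d(\mathbf Z)/N$, which is almost surely positive, and let $V(\mathbf Z)=\prod_d\hat\sigma_d^2$. Call $\mathbf Z$ *efficient* if $V(\mathbf Z)\le2\cdot36^K$.

We first show that efficient matrices carry at least half of the sum (1). Form $\mathbf Z^*$ from the true feature matrix by replacing constant columns with $\mathbf e_1$ and appending $K-K_0$ copies of $\mathbf e_1$. Then $R_d(\mathbf Z^*)\le\sum_i\varepsilon_{id}^2$. By the AM–GM inequality,
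$$V(\mathbf Z^*)\le\Big(\frac1{ND}\sum_{i,d}\varepsilon_{id}^2\Big)^D=1+O_p(\sqrt{D/N}),$$
so $V(\mathbf Z^*)\le2$ w.h.p. Every column has $3^{-N}\le\omega\le1$. An inefficient $\mathbf Z$ therefore satisfies $e^{J(\mathbf Z)-J(\mathbf Z^*)}\le6^{-NK}3^{NK}=2^{-NK}$. Together the inefficient matrices contribute at most $e^{J(\mathbf Z^*)}$, and $\mathbf Z^*$ is efficient.

Next fix $\tau\in(c,t)$. For efficient $\mathbf Z$, every row with $M_i(\mathbf Z)\le\tau L$ lies in the union $\Omega$ of the ellipsoids
$$\Big\{\mathbf x:\sum_d(x_d-m_d)^2/\hat\sigma_d^2\le\tau L\Big\},$$
where $\mathbf m$ runs over the at most $2^K$ fitted means. The volume of $\Omega$ is at most that of a ball of squared radius $(\sqrt2\cdot12^K)^{2/D}\tau L=(\tau+o(1))L$.

Among sets of a given volume, the ball around the mean has the largest measure under a spherical Gaussian. The law of a row is a mixture of Gaussians with covariance $\mathbf I$. By (4), every set obeying this volume bound thus has a complement of probability at least $\epsilon=N^{-I(\tau)-o(1)}$. Here $I(\tau)<1$.

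The $\epsilon$-net theorem [2] states the following for a suitably measurable class of VC dimension at most $v$ and $N\ge\max(v,8/\epsilon)$. With probability at least $1-2(2eN/v)^v2^{-\epsilon N/2}$, an i.i.d. sample of size $N$ meets every member whose probability exceeds $\epsilon$. Axis-parallel ellipsoids are half-spaces in the coordinates $(x_d,x_d^2)_d$, so complements of unions of $2^K$ of them have $v=O(D)$.

Hence, w.h.p., every efficient $\mathbf Z$ has a row with $M_i(\mathbf Z)>\tau L$. Lemma 1 gives $\mathrm{FIC}_{K+1}\ge\mathrm{FIC}_K+(\tau-3)L/2-1-\log2$. Let $\tau\uparrow t$. $\square$

*Proof of Corollary 4.* The ratio $p(\mathbf X|K=1)/p(\mathbf X|K=0)$ has expectation one, so its logarithm is at most $\log L$ w.h.p. The law of $\mathrm{FIC}_1-\mathrm{FIC}_0$ does not depend on $(\mathbf b,\boldsymbol\Lambda)$. Apply Theorem 3 with $K=K_0=0$. $\square$

## B Proof of Theorem 5

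The entries of $\mathbf X$ are now independent standard normals, with joint density $p_0$. Put $T_d=\sum_i(x_{id}-\bar x_d)^2$ and $G(\mathbf Z)=\prod_d(T_d/R_d(\mathbf Z))^{N/2}$. We must estimate
$$S=\exp(\mathrm{FIC}^\beta_K-\mathrm{FIC}_0)=\sum_{\mathbf Z:\ \min_kn_k\ge N^\beta}G(\mathbf Z)\prod_k\omega(\mathbf z_{\cdot k}).$$

### B.1 Preliminaries

For a column with $n$ ones, Stirling's formula gives
$$\binom Nn\hat p(\mathbf z)\asymp\sqrt{\frac N{n(N-n)}},\qquad\text{and hence}\qquad\sum_{\mathbf z:\,n\le m}\hat p(\mathbf z)N^{-1/2}\le C\sqrt{m/N}.\tag{5}$$
Let $v(r)=(erL/D)^{D/2}=N^{\frac c2\log(er/c)+o(1)}$. For fixed $j\ge1$ and $r>0$, it also gives
$$(2\pi)^{-jD/2}\,\mathrm{vol}\{\mathbf u\in\mathbb R^{jD}:\|\mathbf u\|^2\le jrL\}=v(r)^jN^{o(1)}.\tag{6}$$

Call $\mathbf Z$ *regular* if $(\mathbf 1,\mathbf Z)$ has full column rank. For regular $\mathbf Z$, apply Gram–Schmidt to the centered matrix to write $\tilde{\mathbf Z}=\mathbf U\boldsymbol\Gamma$. The columns of $\mathbf U$ are orthonormal, and $\boldsymbol\Gamma$ is upper triangular with $0<\Gamma_{kk}\le\sqrt{n_k}$. Put $\mathbf Y=\mathbf U^\top\mathbf X$. If $\hat{\mathbf w}_k$ are the least-squares weights, then
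$$\mathbf y_k=\sum_{l\ge k}\Gamma_{kl}\hat{\mathbf w}_l,\qquad T_d=R_d+\|\mathbf y_{\cdot d}\|^2.\tag{7}$$
For fixed $\mathbf Z$, the entries of $\mathbf Y$ are standard normal, $R_d\sim\chi^2_{N-K-1}$, and all these variables are independent.

Fix $\delta\in(0,\frac12)$, and put $\tau=(1+\delta)t$ throughout this section.

**Lemma 8.** *The following event $\mathcal E$ holds w.h.p.*

- **E1)** *$\max_d|T_d/N-1|\le L/\sqrt N$, $\|\bar{\mathbf x}\|\le L/\sqrt N$, and $\max_i\|\mathbf x_i\|^2\le CL$.*
- **E2)** *For all regular $\mathbf Z$ and $j\le K$, $\sum_{k\le j}\|\mathbf y_k\|^2\le\tau L\sum_{k\le j}n_k$.*
- **E3)** *For all regular $\mathbf Z$, $\|\mathbf Y\|^2\le Cm\log(eN/m)$, where $m=\max_kn_k$.*
- **E4)** *For all regular $\mathbf Z$, $G(\mathbf Z)\le16^{NK}$.*

*Proof.* E1 follows from chi-square tail bounds.

The left side of E2 is a $\chi^2_{jD}$ variable that depends on $\mathbf Z$ only through its first $j$ columns. There are at most $(KN)^m$ choices of these columns with $m\ge j$ ones in total. By (4), the failure probability is at most $K\sum_{m\ge1}(KN^{1-I(\tau)+o(1)})^m$. This tends to zero because $I(\tau)>1$.

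For E3, put $H_m=m\log(eN/m)\ge L$. At most $e^{KH_m}$ matrices have largest column sum $m$. For large $C$,
$$\Pr\{\chi^2_{KD}>CH_m\}\le2^{KD/2}e^{-CH_m/4}\le e^{-(K+2)H_m}.$$
The failure probability is thus at most $N\cdot N^{-2}$.

For E4, the ratios $R_d/T_d$ are independent $\mathrm{Beta}(\frac{N-K-1}2,\frac K2)$ variables, and $\mathbb E(T_d/R_d)^{N/4}\to2^{K/2}$. Thus $\mathbb EG^{1/2}\le C^D$. Markov's inequality and a union bound give failure probability at most $2^{NK}C^D4^{-NK}$. $\square$

The next lemma converts expectations into volumes.

**Lemma 9.** *For regular $\mathbf Z$ and a nonrandom Borel set $A\subset\mathbb R^{K\times D}$,*
$$\mathbb E\big[G(\mathbf Z)\,1_{\mathcal E}\,1\{\mathbf Y\in A\}\big]\le C(2\pi)^{-KD/2}\,\mathrm{vol}(A).$$

*Proof.* By E4, $G\le CG^{(N-K-3)/N}$ on $\mathcal E$. The density of $R_d$ is proportional to $R^{(N-K-3)/2}e^{-R/2}$. Substituting $T=R+\|\mathbf y\|^2$ shows that, for every $\mathbf y\in\mathbb R^K$,
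$$e^{-\|\mathbf y\|^2/2}\,\mathbb E\big(1+\|\mathbf y\|^2/R_d\big)^{(N-K-3)/2}=\Pr\{\chi^2_{N-K-1}>\|\mathbf y\|^2\}\le1.$$
Multiply over $d$ and integrate over $A$. $\square$

### B.2 Excluding Detectable Features

In this subsection $\mathbf Z$ is regular with $n_1\le\cdots\le n_K$, and $\alpha=n_K/N$. Let $P_{\mathbf Z}$ be the marginal law of one row under $\hat{\mathcal P}(\mathbf Z)$. Let $P_0=N(\mathbf 0,\mathbf I)$, and let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Call $\mathbf Z$ *sparse* if $\alpha\le N^{-\delta}$. Call it *far* if it is sparse and $h^2(P_{\mathbf Z},P_0)>L^3/N$.

On $\mathcal E$, every sparse $\mathbf Z$ satisfies
$$\|\hat{\mathbf b}\|+\max_d|\hat\sigma_d^2-1|\le\eta:=CL(\alpha+N^{-1/2}).\tag{8}$$
For the variances, this follows from (7), E1 and E2. For the bias, note that the centered fitted rows sum to zero and have total squared norm $\|\mathbf Y\|^2$. All but at most $Kn_K\le N/2$ of them equal $\hat{\mathbf b}-\bar{\mathbf x}$. By Cauchy–Schwarz, $\frac N2\|\hat{\mathbf b}-\bar{\mathbf x}\|\le\sqrt{Kn_K}\,\|\mathbf Y\|\le Cn_K\sqrt L$.

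**Lemma 10.** *W.h.p., far matrices contribute at most $e^{-L^2}$ to $S$.*

*Proof.* Work on $\mathcal E$. The Gram matrix of $(\mathbf 1,\mathbf Z)$ has a positive integer determinant and eigenvalues at most $(K+1)N$. Its inverse therefore has norm at most $N^C$, and all entries of $\hat{\mathbf b}$ and $\hat{\mathbf W}$ are bounded by $N^C$. By (8), the fitted variances lie in $[\frac12,2]$.

Round these parameters to a grid of mesh $N^{-C'}$, keeping $\hat\pi_k=n_k/N$. For large $C'$, this changes the complete log-likelihood by at most $1$ and moves $P_{\mathbf Z}$ by at most $1/N$ in the distance $h$. The grid is nonrandom and has $e^{O(DL)}=e^{O(L^2)}$ points. Every far fit is rounded into the set $\Theta$ of grid points whose row law has $h^2\ge L^3/(2N)$ from $P_0$.

The maximized likelihood for $K=0$ is at least $p_0(\mathbf X)$, so each term of $S$ is at most $p(\mathbf X,\mathbf Z|\hat{\mathcal P}(\mathbf Z))/p_0(\mathbf X)$. The far terms thus sum to at most $e\sum_{\theta\in\Theta}p(\mathbf X|\theta)/p_0(\mathbf X)$. Finally,
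$$\mathbb E\Big(\sum_{\theta\in\Theta}\frac{p(\mathbf X|\theta)}{p_0(\mathbf X)}\Big)^{1/2}\le|\Theta|\Big(1-\frac{L^3}{4N}\Big)^N\le e^{O(L^2)-L^3/4},$$
and Markov's inequality applies. $\square$

**Lemma 11.** *Fix $\gamma\in(0,\frac12)$. On $\mathcal E$, for large $N$, every sparse $\mathbf Z$ that is not far satisfies the following.*

- **(a)** *If $n_K>\sqrt N$, then $\|\hat{\mathbf w}_K\|^2\le\delta L$.*
- **(b)** *If $n_K\le\sqrt N$ and $n_k\ge N^\gamma$, then $\|\hat{\mathbf w}_k\|^2\le(1+\delta)\rho(\gamma)L$.*

*Proof.* Suppose that $\|\hat{\mathbf w}_k\|^2\ge rL$ for a fixed $r\in(0,2)$. Put $s=\min(4r,2)$ and
$$B=\{\mathbf x:\hat{\mathbf w}_k^\top\mathbf x>\|\hat{\mathbf w}_k\|\sqrt{sL}\},\qquad\text{so that}\quad P_0(B)=N^{-s/2+o(1)}.$$

Under $P_{\mathbf Z}$, no feature is active with probability at least $1-K\alpha$, and only feature $k$ is active with probability at least $n_k/(2N)$. The logarithm of the Gaussian tail has derivative $O(\sqrt L)$ at arguments of size $O(\sqrt L)$. Hence (8) gives
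$$P_{\mathbf Z}(B)\ge(1-C\eta L)P_0(B)+\frac{n_k}N\,N^{-(\sqrt s-\sqrt r)^2/2-o(1)}.$$
On the other hand, $\sqrt{P_{\mathbf Z}(B)}\le\sqrt{P_0(B)}+\sqrt{L^3/N}$ because $\mathbf Z$ is not far. Combining these bounds and using $s\le2$, we obtain, uniformly in $\mathbf Z$,
$$\frac{n_k}N\,N^{-(\sqrt s-\sqrt r)^2/2}\le N^{o(1)}\big(\alpha N^{-s/2}+N^{-1/2-s/4}\big).\tag{9}$$

For (a), take $k=K$ and $r=\delta$. Since $\alpha>N^{-1/2}$, (9) would give $N^{-\delta/2}\le N^{-\delta+o(1)}$, which is false.

For (b), $\alpha\le N^{-1/2}$, so (9) fails for large $N$ unless
$$\gamma-\tfrac12(\sqrt s-\sqrt r)^2\le\tfrac12-\tfrac s4.$$
This condition reads $r\le1-2\gamma$ when $r\le\frac12$, and $r\le2(1-\sqrt\gamma)^2$ when $r>\frac12$. Any $r$ sufficiently close to $\rho(\gamma)$ from above violates it. $\square$

### B.3 The Upper Bound

Write $\Phi=\Phi(c,\beta)$. Consider first regular matrices. At the cost of a factor $K!$, assume that $n_1\le\cdots\le n_K$. By Lemmas 8 and 10, we may work on $\mathcal E$ and omit far matrices. Since $1/n_k$ is nonincreasing, summation by parts in E2 gives
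$$\sum_{k\le j}\|\mathbf y_k\|^2/n_k\le j\tau L\qquad(j\le K).\tag{10}$$

**Matrices with $n_K>\sqrt N$** Here $\|\mathbf y_K\|^2\le C\delta Ln_K$. For sparse $\mathbf Z$ this follows from Lemma 11(a) and (7), and otherwise from E3. Together with (10) for $j=K-1$, this confines $\mathbf Y$ to a nonrandom set $A_{\mathbf Z}$. By (6),
$$(2\pi)^{-KD/2}\mathrm{vol}(A_{\mathbf Z})\le N^{o(1)}v(2t)^{K-1}v(C\delta)\prod_kn_k^{D/2}.$$
The last product cancels the factors $n_k^{-D/2}$ in $\omega$. By Lemma 9 and (5), the expected total contribution is at most $N^{o(1)}v(2t)^{K-1}v(C\delta)$. Its exponent tends to $-\infty$ as $\delta\downarrow0$, so the contribution is at most $N^{K\Phi}$ for small $\delta$.

**Matrices with $n_K\le\sqrt N$** Let $\gamma_k$ be the largest element of the finite set $\{\beta,\beta+\delta,\ldots\}\cap[0,\frac12)$ with $N^{\gamma_k}\le n_k$. Then $n_k\le N^{\gamma_k+\delta}$. Let $j$ be the number of indices with $\gamma_k=0$.

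The first $j$ rows of $\mathbf Y$ satisfy (10), where $\tau=(1+\delta)\rho(0)$. By (7), the remaining rows are the image of $(\hat{\mathbf w}_k)_{k>j}$ under a linear map of determinant at most $\prod_{k>j}n_k^{D/2}$. Lemma 11(b) confines these weights to balls. So $\mathbf Y$ lies in a nonrandom set with
$$(2\pi)^{-KD/2}\mathrm{vol}(A_{\mathbf Z})\le N^{o(1)}\prod_kn_k^{D/2}\,v\big((1+\delta)\rho(\gamma_k)\big).$$
By Lemma 9 and (5), the matrices with a given tuple $(\gamma_k)$ have expected contribution at most
$$N^{o(1)}\prod_kN^{(\gamma_k+\delta-1)/2}\,v\big((1+\delta)\rho(\gamma_k)\big)\le N^{\sum_kf(\gamma_k)+C\delta}\le N^{K\Phi+C\delta}.$$
The number of tuples does not depend on $N$. Applying Markov's inequality and letting $\delta\downarrow0$, we find that regular matrices contribute at most $N^{K\Phi+o_p(1)}$.

**Nonregular matrices** Choose $l<K$ columns that, together with $\mathbf 1$, form a basis of the span of $(\mathbf 1,\mathbf Z)$. They determine $G(\mathbf Z)$. The span contains at most $2^{l+1}$ binary vectors, because a suitable set of $l+1$ coordinates determines its elements.

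Each remaining column has $\omega\le N^{-1/2-\beta D/2}\le N^\Phi$. For $\beta=0$ this uses $\Phi\ge(t-3)/2>-\frac12$, and for $\beta>0$ it uses $D\to\infty$. The regular bound for $l$ columns, which is trivial for $l=0$, now gives $S\le N^{K\Phi+o_p(1)}$.

### B.4 The Lower Bound

It suffices to prove $S\ge N^{Kf(\gamma)-o_p(1)}$ for each $\gamma\in[\beta,\frac12)$. For $\gamma=0$, apply Theorem 3 $K$ times.

Let $\gamma>0$ and fix $0<r<\rho(\gamma)$. Independently draw each $\pi_k$ uniformly from $[2N^{\gamma-1},3N^{\gamma-1}]$ and each $\mathbf w_k$ uniformly from the ball $\|\mathbf w\|^2\le rL$. Set $\mathbf b=\mathbf 0$ and $\boldsymbol\Lambda=\mathbf I$.

Let $\mathcal T$ consist of the matrices whose columns have disjoint supports and sizes in $[N^\gamma,4N^\gamma]$. These matrices are regular. A matrix drawn from $p(\mathbf Z|\boldsymbol\pi)$ lies in $\mathcal T$ w.h.p., because the expected overlap of two columns is $O(N^{2\gamma-1})$.

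On $\mathcal E$, uniformly over $\mathcal T$, we have $\|\mathbf Y\|^2\le CN^\gamma L$. Therefore
$$\log G(\mathbf Z)\ge\frac N2\sum_d\frac{\|\mathbf y_{\cdot d}\|^2}{T_d}\ge\frac12\|\mathbf Y\|^2-o(1).$$
Gaussian integration gives
$$e^{\|\mathbf Y\|^2/2}=\frac{(\det\boldsymbol\Gamma)^D}{(2\pi)^{KD/2}}\int\exp\Big(\langle\tilde{\mathbf Z}\mathbf W^\top,\mathbf X\rangle-\tfrac12\|\tilde{\mathbf Z}\mathbf W^\top\|^2\Big)d\mathbf W.$$
Disjointness gives $(\det\boldsymbol\Gamma)^2=(1-\sum_kn_k/N)\prod_kn_k$, so $(\det\boldsymbol\Gamma)^D=(1-o(1))\prod_kn_k^{D/2}$.

Restrict the integral to $\|\mathbf w_k\|^2\le rL$. There, replacing $\tilde{\mathbf Z}$ by $\mathbf Z$ changes the inner product by $\sum_kn_k\mathbf w_k^\top\bar{\mathbf x}=o(1)$ and can only increase the squared norm. By (6),
$$G(\mathbf Z)\prod_kn_k^{-D/2}\ge N^{-o(1)}v(r)^K\,\mathbb E_{\mathbf W}\frac{p(\mathbf X|\mathbf Z,\mathbf W)}{p_0(\mathbf X)}.$$
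The beta integral and (5) give
$$\mathbb E_{\pi_k}p(\mathbf z_{\cdot k}|\pi_k)\le\frac{N^{1-\gamma}}{(N+1)\binom N{n_k}}\le CN^{-\gamma/2}\hat p(\mathbf z_{\cdot k}).$$
Consequently, on $\mathcal E$,
$$S\ge N^{-o(1)}\big(N^{(\gamma-1)/2}v(r)\big)^K\,\Xi,\qquad\Xi=\mathbb E_{\boldsymbol\pi,\mathbf W}\sum_{\mathbf Z\in\mathcal T}\frac{p(\mathbf X,\mathbf Z|\boldsymbol\pi,\mathbf W)}{p_0(\mathbf X)}.\tag{11}$$

It remains to show that $\Xi\to1$ in probability. We have
$$\mathbb E|\Xi-1|\le\Pr\{\mathbf Z\notin\mathcal T\}+\sup_{\boldsymbol\pi,\mathbf W}\|p(\cdot|\boldsymbol\pi,\mathbf W)-p_0\|_1.$$
Adding an independent random matrix cannot increase $L^1$ distance. Adding the features one at a time thus bounds the last norm by $2\sum_k\sqrt{Nh_k^2}$, where $h_k$ is the Hellinger distance from $P_0$ to the row law with feature $k$ alone.

Put $\ell=\exp(\mathbf w_k^\top\mathbf x-\|\mathbf w_k\|^2/2)$. For $u\ge-1$ and $p\in[1,2]$, we have $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)\le|u|^p$. Hence
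$$Nh_k^2\le N\pi_k^p\,\mathbb E_{P_0}|\ell-1|^p\le CN^{1-p(1-\gamma)+p(p-1)r/2}.$$
Take $p=1/(1-\sqrt\gamma)$ if $\gamma\le\frac14$, and $p=2$ otherwise. In both cases the exponent equals $\frac12p(p-1)(r-\rho(\gamma))<0$. Thus $\Xi\to1$, and letting $r\uparrow\rho(\gamma)$ in (11) completes the proof. $\square$

## C Proofs for Section 3

*Proof of Corollary 6.* **Part 1.** On $(0,\frac14]$, the derivative $2f'(\gamma)=1-c/(\sqrt\gamma(1-\sqrt\gamma))$ is increasing, so $f$ is convex there. On $[\frac14,\frac12)$, $2f'(\gamma)=1-2c/(1-2\gamma)$. Also $f(0+)<f(0)$, since $t>2$. It follows that
$$\Phi(c,0)=\begin{cases}(t-3)/2&c\ge\frac14,\\\max\{(t-3)/2,\ f(\frac12-c)\}&c<\frac14.\end{cases}$$
In the second case $f(\frac12-c)=\frac c2\log2-\frac14<0$. So $\Phi(c,0)$ has the sign of $t-3$.

**Part 2.** For $\rho,a>0$, the function $c\mapsto c\log(e\rho/(ac))$ has maximum $\rho/a$, attained at $c=\rho/a$. For $\gamma>0$ this gives
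$$\max_cf(\gamma)=\frac{\rho(\gamma)-1+\gamma}2=\begin{cases}\frac12(1-\sqrt\gamma)(1-3\sqrt\gamma)&\gamma\le\frac14,\\-\gamma/2&\gamma>\frac14.\end{cases}$$
If $\beta>\frac19$, this is negative and bounded away from zero for $\gamma\ge\beta$. If $\beta<\frac19$, then $f(\beta)>0$ at $c=\rho(\beta)$.

**Part 3.** The new penalty subtracts $\frac c2\log a$ from $f$. Put $x=t/c$. The relation $c=2/(x-1-\log x)$ maps $x\in(1,\infty)$ bijectively onto $c\in(0,\infty)$, and
$$f(0)-\frac c2\log a=\frac c2\Big(\frac{3+3\log x-x}2-\log a\Big).$$
The bracket is largest at $x=3$, where it equals $\log(3\sqrt3/a)$ and $c=2/(2-\log3)$. For $a>3\sqrt3$, the terms with $\gamma>0$ are at most $\frac12(\rho(\gamma)/a-1+\gamma)\le\frac1a-\frac14<0$. $\square$

*Proof of Proposition 7.* By (4), w.h.p. at least $K$ rows have squared norm above $\tau L$. Let $i_1,\ldots,i_K$ be the first $K$ of them, and put $\boldsymbol\xi_k=\mathbf x_{i_k}$ and $\mathbf Z=(\mathbf e_{i_1},\ldots,\mathbf e_{i_K})$.

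Given these indices and rows, every other row has density at most twice the standard normal density. By Markov's inequality, w.h.p.
$$\sum_{i\notin\{i_1,\ldots,i_K\}}\ell_{ik}\le NL\quad\text{for all }k,\qquad\text{where }\ell_{ik}=\exp(\boldsymbol\xi_k^\top\mathbf x_i-\|\boldsymbol\xi_k\|^2/2).$$
Assume this and E1. Define
$$\epsilon_{ik}=\begin{cases}2Ne^{(D-\|\boldsymbol\xi_k\|^2)/2}&i=i_k,\\1/N&i=i_l\text{ for some }l\ne k,\\2e^{-D/2}\ell_{ik}/N&\text{otherwise.}\end{cases}$$
Then $\sum_{i,k}\epsilon_{ik}\le N^{-\kappa}$ for any fixed $0<\kappa<\frac12\min(1,c,\tau-2-c)$. We show that the box $|\mu_{ik}-z_{ik}|\le\epsilon_{ik}$ is invariant.

For $\boldsymbol\mu$ in the box, $N\pi_k=1+O(N^{-\kappa})$ and
$$\mathbf A:=\sum_i\mathbb E_q[\mathbf z_i\mathbf z_i^\top]-N\boldsymbol\pi\boldsymbol\pi^\top=\mathbf I+O(N^{-\kappa}).$$
The exact M-step solves
$$\mathbf W\mathbf A=\sum_i(\mathbf x_i-\bar{\mathbf x})\boldsymbol\mu_i^\top,\qquad\mathbf b=\bar{\mathbf x}-\mathbf W\boldsymbol\pi,\qquad N/\Lambda_{dd}=T_d-(\mathbf W\mathbf A\mathbf W^\top)_{dd}.$$
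Thus $\|\mathbf w_k-\boldsymbol\xi_k\|$, $\|\mathbf b\|$ and $\max_d|\Lambda_{dd}-1|$ are all $O(LN^{-\kappa})$. Whichever points of the box supplied the current parameters, the argument of $g$ in (3) is therefore, uniformly,
$$\boldsymbol\xi_k^\top\Big(\mathbf x_i-\sum_{l\ne k}z_{il}\boldsymbol\xi_l\Big)-\tfrac12\|\boldsymbol\xi_k\|^2-L-\tfrac D2+o(1).$$
The inequalities $g(u)\le e^u$ and $1-g(u)\le e^{-u}$ show that the update stays in the box.

The computation in Lemma 1, applied to the $K$ rows at once, gives
$$J(\mathbf Z)-\mathrm{FIC}_0\ge\frac N2\sum_{k,d}\frac{(\xi_{kd}-\bar x_d)^2}{T_d}-K\Big(\frac32L+1\Big)\ge\frac K2(\tau-3-o(1))L.$$
Every update maximizes $\mathcal L$ over a block of variables, so this lower bound persists.

Finally, consider merging features $k$ and $l$. Before the merge, rows $i_k$ and $i_l$ have expected $\boldsymbol\Lambda$-weighted squared residual $o(1)$. Afterwards, each has weight $2\mathbf w_k$ active with probability $\frac12+o(1)$. The resulting variance makes each of these squared residuals at least $(\tau-o(1))L$. The contributions of all other rows change by $o(1)$ in total, so $\mathbb E_q\log p(\mathbf X|\mathbf Z)$ falls by at least $(\tau-o(1))L$.

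The prior, entropy and penalty terms amount to $-\frac32L+O(1)$ per feature, so the merge recovers only $\frac32L+O(1)$. Since $\tau>2$, it decreases $\mathcal L$. $\square$
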